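# The Selection Bias Required for Efficient Covariate-Adaptive Randomization in Clinical Trials

Claude

*Autonomous unpublished manuscript*

*Abstract:* The selection bias of covariate-adaptive randomization has so far been evaluated for particular procedures. In this article, we find its minimum over all designs that balance the covariates at the end of a trial of $n$ patients. We show that: (i) under every efficient design, even one that sees all covariates in advance, the expected number of correctly guessed assignments is at least $n/2+\kappa\sqrt n/2-o(\sqrt n)$, where $\kappa$ is an explicit Gaussian expectation; (ii) a sequential procedure attains this bound with a final imbalance that is bounded in probability, for any covariates with finite variances; and (iii) for discrete covariates and bounded expected imbalance, the minimum is $n/2+\kappa\sqrt n/2+O(1)$. For marginal balance, only the most imbalanced factor contributes to $\kappa$. Independent unbounded covariates do not contribute at all. We also obtain the sharp constant when the number of covariates diverges, and find a phase transition in that number. These results extend the Blackwell–Hodges theorem to trials with covariates. They show that the conflict between the rates of final imbalance and selection bias disappears when the design may use the sample size.

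*Key words and phrases:* Balancing covariates, Blackwell–Hodges model, clinical trial, diverging number of covariates, marginal balance, selection bias.

## 1. Introduction

Treatment groups in a clinical trial should be comparable in their prognostic covariates, and many randomization procedures are designed for this purpose. Among them are stratified randomization, the minimization methods of Taves (1974) and Pocock and Simon (1975), and the general families of Hu and Hu (2012) and Ma et al. (2024). All of these make the next assignment partly predictable. Following Blackwell and Hodges (1957) and Efron (1971), predictability is measured by the selection bias $SB_n$, the expected proportion of the $n$ assignments that an optimal guesser gets right.

Without covariates, the best design is known. Blackwell and Hodges (1957) proved that, among designs ending with equal groups, $SB_n$ is minimized by tossing a fair coin until one group is full. The minimum is $1/2+(1+o(1))/\sqrt{2\pi n}$. Kuznetsova (2019) extended the optimality to other prescribed boundaries for the imbalance. For the predictability of particular biased coins, see Efron (1971), Wei (1978), Smith (1984) and McNulty and Raban (2026).

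With covariates, the results known to us concern particular procedures. Atkinson (2014) compared the loss of information and the selection bias of several rules. Zhang (2019) showed that the relative loss of power of the $t$-test vanishes when the covariate imbalances are $o_P(\sqrt n)$, and called such designs efficient. He proved that Pocock and Simon's procedure has $\lim SB_n>1/2$. He then constructed efficient designs, indexed by $0<\gamma<1$, with imbalances $O_P(n^{\gamma/2})$ and with $SB_n-1/2$ of exact order $n^{-\gamma/2}$. This family was extended to general features by Zhang (2026). Its imbalance in diverging dimension was studied by Tao and Zhang (2026).

These designs have the smallest possible limit of $SB_n$. The rate also matters, because the bias that a guesser can put into the estimated treatment effect is proportional to $SB_n-1/2$, while the standard error is of order $n^{-1/2}$. This suggests the following question: *how many correct guesses must an efficient design concede, and how does the number depend on the covariates?* The Blackwell–Hodges design does not answer it. One assignment changes several imbalances at once, and the covariates of the remaining patients are unknown.

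In this paper, we show that the smallest selection bias of an efficient design is
$$\frac12+\frac{\kappa+o(1)}{2\sqrt n},$$
and we compute $\kappa$. The minimum is attained with bounded final imbalances and without deterministic assignments. Thus a single procedure has the imbalance of the endpoint $\gamma=0$ of Zhang's family and the order of selection bias of the endpoint $\gamma=1$. The procedure uses the planned sample size, and we show that this is necessary. For discrete covariates it is optimal up to a bounded number of guesses. We also find the leading constant when the number of covariates grows with $n$.

Several ideas are borrowed. The lower bound uses the stepwise maximal coupling familiar from Marton (1986). Krieger, Azriel and Kapelner (2019) showed, for covariates known in advance, that a few switches of a random allocation produce good balance. Our discrete procedure builds on the imbalance tolerances of Soares and Wu (1983) and Chen (1999). Its comparison with a linear program solved in hindsight is in the spirit of Arlotto and Gurvich (2019) and Vera and Banerjee (2021).

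Section 2 gives the lower bound and evaluates $\kappa$. Section 3 treats discrete covariates, and Section 4 treats general covariates and diverging dimension. All proofs are in the Supplementary Material that follows the references.

## 2. The lower bound of selection bias under covariate-adaptive designs

Consider $n$ patients with independent and identically distributed (i.i.d.) covariates $\mathbf X_1,\dots,\mathbf X_n$, distributed as $\mathbf X$. Let $T_m=1$ if patient $m$ receives treatment 1, let $T_m=0$ otherwise, and put $e_m=2T_m-1$. The features to be balanced are $\phi_m=\phi(\mathbf X_m)\in\mathbb R^d$. We write $\phi=\phi(\mathbf X)$ and assume finite second moments. After a linear change of coordinates on the span of the features, we may suppose that
$$\mathsf E[\phi\phi^T]=I_d .$$
In examples we return to the natural coordinates. With $|\cdot|$ the Euclidean norm, the imbalance vector and its normalized size are
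$$S_m=\sum_{i=1}^m e_i\phi_i,\qquad V_n=|S_n|^2/n .$$

A *design* is any conditional distribution of $(T_1,\dots,T_n)$ given the covariates. It may depend on $n$. Let
$$p_m=\mathsf P(T_m=1\mid \mathbf X_1,\dots,\mathbf X_n,T_1,\dots,T_{m-1}).$$
The design is *sequential* if $p_m$ does not depend on the covariates of later patients. The guesser knows the design, the covariates it uses and the past assignments. Hence
$$SB_n=\frac1n\sum_{m=1}^n\mathsf E[p_m\vee(1-p_m)]=\frac12+\frac{B_n}{2n},\qquad B_n=\sum_{m=1}^n\mathsf E|2p_m-1| .$$
Suppose the guesser shifts the mean of the response $Y_m$ by $\pm\Delta$ according to the guess. Then the mean of $n^{-1/2}\sum e_mY_m$ moves by $\Delta B_n/\sqrt n$, so $\sqrt n$ is the natural scale for $B_n$.

**Definition 1.** A sequence of designs is *efficient* if $V_n\to0$ in probability.

This is the definition of Zhang (2019) when $\phi=(1,X_1,\dots,X_I)^T$ with independent standardized covariates. In his normal linear model, with treatment difference $\mu$ and error variance $\sigma_\epsilon^2$, the relative loss of power is $\exp\{-\mu^2V_n(1+o_P(1))/(8\sigma_\epsilon^2)\}$.

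The cost of balance is expressed by the seminorm
$$\|x\|=\sup\{v^Tx:\ |v^T\phi|\le1\text{ almost surely}\}.\tag{2.1}$$
We have $\|\phi\|\le1$ almost surely. Also $\|x\|\le|x|$, because every admissible $v$ has $|v|^2=\mathsf E(v^T\phi)^2\le1$. Let $\xi_1,\xi_2,\dots$ be independent fair signs, independent of the covariates, and define
$$W_m=\sum_{i=1}^m\xi_i\phi_i,\qquad \kappa=\mathsf E\|Z\|,\quad Z\sim N(0,I_d).$$
Thus $W_m$ is the imbalance under complete randomization.

**Theorem 1.** *For every $n$ and every design, sequential or not,*
$$B_n+\mathsf E\|S_n\|\ge\mathsf E\|W_n\|.\tag{2.2}$$
*Every efficient sequence of designs satisfies $\liminf B_n/\sqrt n\ge\kappa$.*

For $\phi\equiv1$ and $S_n=0$, (2.2) is the exact bound of Blackwell and Hodges. The same argument gives the cost of balance at interim analyses.

**Corollary 1.** *Let $0=s_0<s_1<\dots<s_J=1$. If $S_{\lfloor s_jn\rfloor}=o_P(\sqrt n)$ for each $j$, then*
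$$\liminf_{n\to\infty}\frac{B_n}{\sqrt n}\ge\kappa\sum_{j=1}^J\sqrt{s_j-s_{j-1}}.\tag{2.3}$$
*In particular, if $\kappa>0$, an efficient allocation rule that does not depend on the final sample size has $\sqrt n\,(SB_n-1/2)\to\infty$.*

Next we evaluate $\kappa$. Suppose first that $\mathbf X$ takes finitely many values $t$, called strata, with probabilities $p(t)>0$. Linear programming duality gives
$$\|x\|=\min\Big\{\sum_t|c_t|:\ \sum_tc_t\phi(t)=x\Big\}.\tag{2.4}$$
When the strata are the profiles $t=(t_1,\dots,t_I)$ of $I$ factors with $m_1,\dots,m_I$ levels, let $(i;j)$ denote the margin $\{t:t_i=j\}$. Let $Z(t)\sim N(0,p(t))$ be independent, and put $Z(i;j)=\sum_{t:t_i=j}Z(t)$. Let $Z_0,Z_1,\dots$ be independent standard normal variables.

**Proposition 1.**

(i) *If the features are the indicators of the strata, then $\kappa=\sqrt{2/\pi}\sum_t\sqrt{p(t)}$.*

(ii) *If the features are the indicators of the margins, then, for any joint distribution of the factors,*
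$$\|x\|=\max_{i\le I}\sum_{j=1}^{m_i}|x(i;j)|,\qquad \kappa=\mathsf E\max_{i\le I}\sum_{j=1}^{m_i}|Z(i;j)| .$$

(iii) *Let $\phi=(1,X_1,\dots,X_I)^T$, where the $X_k$ are independent with mean $0$ and variance $1$, and need not be discrete. If $X_k$ is bounded, let $[\nu_k-h_k,\nu_k+h_k]$ be the smallest interval containing its support. Then*
$$\|x\|=|x_0|\vee\max_{k:\,X_k\text{ bounded}}\frac{|x_k-\nu_kx_0|}{h_k}.$$
*In particular, $\kappa=\sqrt{2/\pi}$ if all the covariates are unbounded.*

Part (i) is what one expects from applying the Blackwell–Hodges bound in each stratum. In (ii) the costs of the factors do not add, since the corrections needed for the worst factor can be arranged to repair all the others. For example, for $I$ independent symmetric binary factors, marginal balance has
$$\kappa=\mathsf E\max_{0\le i\le I}|Z_i|\le\sqrt{2\log(2I+2)},$$
whereas balance within strata has $\kappa=2^{I/2}\sqrt{2/\pi}$. For ten factors, the first constant is below $2.5$ and the second is above $25$.

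## 3. An optimal randomization method for discrete covariates

In this section there are $M<\infty$ strata. The procedure runs a complete randomization in the background and computes the cheapest way to repair its imbalance. It carries out a repair only when later patients are unlikely to make that repair unnecessary.

**3.1 The randomization procedure**

A *correction function* is a map $x\mapsto(c_t(x))_t$ such that, for some $L<\infty$ and all $x,y\in\mathbb R^d$,
$$\sum_tc_t(x)\phi(t)=x,\qquad\sum_t|c_t(x)|=\|x\|,\qquad|c_t(x)-c_t(y)|\le L|x-y|.\tag{3.1}$$
Fix such a function and constants
$$1/2<\rho\le1,\qquad0<\eta<(2\rho-1)\min_tp(t),\qquad b\ge0 .$$
Define the shrinking tolerance $b_m=b+2+\eta(n-m)$. The $m$th patient is assigned as follows.

1) For each stratum $t$, compute the correction already made and the correction outstanding,
$$A_{m-1}(t)=\sum_{i\le m-1}(\xi_i-e_i)\,\mathbb I\{\mathbf X_i=t\},\qquad Q_{m-1}(t)=c_t(W_{m-1})-A_{m-1}(t).$$

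2) Observe the stratum $t$ of the patient, and set
$$q_m=\begin{cases}1-\rho,&Q_{m-1}(t)>b_{m-1},\\ \rho,&Q_{m-1}(t)<-b_{m-1},\\ 1/2,&\text{otherwise.}\end{cases}$$

3) Draw an independent uniform variable $U_m$ on $(0,1)$. Set $T_m=\mathbb I\{U_m\le q_m\}$ and $\xi_m=2\,\mathbb I\{U_m\le1/2\}-1$.

**3.2 The choice of the correction function**

For balance within strata, take $c_t(x)=x(t)$. Then $Q_m(t)$ is the current imbalance in stratum $t$, and the procedure is the biased coin of Chen (1999) with a shrinking tolerance.

For marginal balance, the total $s=\sum_jx(i;j)$ is the same for every factor $i$. Write $x^\pm$ for the positive and negative parts, and put
$$a_i=\sum_jx^+(i;j),\quad a_+=\max_ia_i,\quad a_-=a_+-s,\quad P_i^\pm(j)=x^\pm(i;j)+\frac{a_+-a_i}{m_i}.$$
Take
$$c_t(x)=a_+\prod_{i=1}^I\frac{P_i^+(t_i)}{a_+}-a_-\prod_{i=1}^I\frac{P_i^-(t_i)}{a_-},\tag{3.2}$$
where a term is $0$ if its $a_\pm$ is $0$. With either choice, the covariate distribution enters the procedure only through the upper limit on $\eta$.

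**Proposition 2.** *A correction function exists for every feature map on finitely many strata. For marginal balance, (3.2) is a correction function.*

**3.3 Theoretical properties**

The next theorem shows that (2.2) is almost an equality for this procedure, at every sample size.

**Theorem 2.** *There are constants $C,c>0$, not depending on $n$ or $b$, such that the procedure of Section 3.1 has the following properties.*

(i) $\mathsf P\{\|S_n\|>M(b+x)\}\le Ce^{-cx}$ *for all $x\ge0$.*

(ii) $B_n+\mathsf E\|S_n\|\le\mathsf E\|W_n\|+Ce^{-cb}$.

(iii) *For $1\le k<n$, with probability at least $1-nd/(\eta k)^2$, the first $n-k$ patients are all assigned by a fair coin.*

By (2.2) and (ii), a competing design whose $\mathsf E\|S_n\|$ is no larger can save at most $Ce^{-cb}$ expected correct guesses over the whole trial. This holds even if it sees all the covariates in advance.

**Corollary 2.** *For fixed $b$, the procedure has $\mathsf EV_n=O(1/n)$ and*
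$$SB_n=\frac12+\frac{\kappa}{2\sqrt n}+O\Big(\frac1n\Big).$$
*Every sequence of designs with $\mathsf E|S_n|=O(1)$ has $SB_n\ge1/2+\kappa/(2\sqrt n)-O(1/n)$.*

For marginal balance, the comparison with the results reported in Zhang (2019) is as follows.

| Procedure | Final imbalance | Expected correct guesses above $n/2$ | Uses $n$ |
|---|---|---|---|
| Pocock and Simon | $O_P(1)$ | order $n$ | no |
| Zhang, $0<\gamma<1$ | $O_P(n^{\gamma/2})$ | order $n^{1-\gamma/2}$ | no |
| Section 3.1 | $O_P(1)$ | $\kappa\sqrt n/2+O(1)$ | yes |

## 4. Optimal randomization methods for general covariates

We now allow arbitrary covariates with a known distribution.

**4.1 The randomization procedure**

Fix $1/2<\rho\le1$, put $r=2\rho-1$, and write $n=n_1+n_2+n_3$.

1) Assign the first $n_1$ patients by complete randomization, and let $w=S_{n_1}$.

2) Assign the next $n_2$ patients with $p_m=\{1-u_w(\mathbf X_m)\}/2$, where $u_w$ is a function with $|u_w|\le r$.

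3) Assign the last $n_3$ patients with $p_m=\{1-r\,\mathrm{sgn}(S_{m-1}^T\phi_m)\}/2$.

All allocation probabilities lie in $[1-\rho,\rho]$. Step 2 removes almost all of $w$ by biasing the coin for the patients whose covariates are most useful. Step 3 is the rule of Ma et al. (2024), and it removes the remainder. The stage lengths and the functions $u_w$ are specified in Sections S3 and S4.

**4.2 Theoretical properties**

**Theorem 3.** *For any fixed feature distribution with finite second moments, the procedure of Section 4.1 can be chosen so that*
$$S_n=O_P(1)\qquad\text{and}\qquad SB_n=\frac12+\frac{\kappa+o(1)}{2\sqrt n}.$$

Applying the procedure separately between interim analyses shows that (2.3) is also sharp.

By Proposition 1(iii), any fixed number of independent normal covariates can be balanced at the first-order cost of equalizing the group sizes alone. This relies on rare patients with extreme covariates, and suitable patients become rarer as the dimension grows. The next theorem accounts for this effect.

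**Theorem 4.** *Let $\phi=(1,X_1,\dots,X_I)^T$ and $d=I+1$, where $d\to\infty$ and $d=o(\sqrt n)$. Suppose the $X_k$ are i.i.d. from a fixed distribution with mean $0$ and variance $1$, which is either bounded or normal. Let $h$ be half the length of its range, with $h=\infty$ in the normal case, and put*
$$\kappa_n=\mathsf E\max\Big\{|Z_0|,\ \frac{\sqrt{2\log d}}h,\ \sqrt{\frac d{\log(n/d)}}\Big\}.$$

(i) *Every efficient sequence of designs, sequential or not, has $B_n\ge(1-o(1))\kappa_n\sqrt n$.*

(ii) *The procedure of Section 4.1 can be chosen so that $|S_n|=O_P(d)$, and hence it is efficient, and $B_n=(1+o(1))\kappa_n\sqrt n$.*

**Remark 1.** Within this range, normal covariates add nothing to the Blackwell–Hodges constant if and only if $I=o(\log n)$. For symmetric binary factors, $\kappa_n\sim\sqrt{2\log I}$ until $I$ reaches $(2+o(1))\log n\log\log n$. Beyond that point $\kappa_n\sim\sqrt{I/\log(n/I)}$, the same value as for normal covariates.

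## 5. Concluding Remarks

We have determined the selection bias that efficient covariate-adaptive randomization requires. In fixed dimension it is governed by the mean of the seminorm (2.1) under the normal limit of complete randomization. Sequential procedures attain it with bounded final imbalance. To first order, knowing the future covariates gives no advantage, and bounded imbalance costs no more than efficiency. Knowing the sample size is essential.

The optimality concerns the total number of correct guesses and the balance at planned analyses. At other times the imbalance is of order $\sqrt n$, and the predictable assignments are concentrated near the end of enrollment. This matters if early stopping or time trends are expected. The constants in Theorem 2 depend on the strata and may be large when some strata are rare. Theorems 3 and 4 are asymptotic, and we have not examined their accuracy by simulation.

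Several questions remain. First, the second-order term for continuous covariates is not determined here. Second, the $t$-test in a correctly specified normal linear model remains exact under our procedures, but we make no claim about features outside the span of $\phi$. It would be useful to know the additional cost of excluding the variance inflation studied by Zhang (2026). Third, we have considered only two treatments with equal allocation.

---

# Supplementary Material

The lower bound is proved in Section S1. Sections S2, S3 and S4 deal with discrete covariates, general covariates and diverging dimension, respectively. The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line.

## S1. Deriving the lower bound

**Proof of Theorem 1.** Let $U_1,\dots,U_n$ be independent uniform variables, independent of the covariates. Realize the design recursively by $T_m=\mathbb I\{U_m\le p_m\}$, and put $\xi_m=2\,\mathbb I\{U_m\le1/2\}-1$. Call step $m$ a *switch* if $e_m\ne\xi_m$, and let $R_m$ be the number of switches up to step $m$.

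Given the covariates and $U_1,\dots,U_{m-1}$, step $m$ is a switch with probability $|p_m-1/2|$. Hence
$$B_n=2\mathsf ER_n,\qquad W_n-S_n=2\sum_{m:\,e_m\ne\xi_m}\xi_m\phi_m.\tag{S1.1}$$
Since $\|\phi_m\|\le1$,
$$2R_n\ge\|W_n\|-\|S_n\|.\tag{S1.2}$$
Taking expectations gives (2.2). For an efficient sequence, $(\|W_n\|-\|S_n\|)^+/\sqrt n$ converges in distribution to $\|Z\|$ by the central limit theorem. Fatou's lemma gives the second assertion. $\Box$

**Proof of Corollary 1.** Put $N_j=\lfloor s_jn\rfloor$. Applying the same argument to each block gives
$$2R_n\ge\sum_{j=1}^J\|W_{N_j}-W_{N_{j-1}}\|-2\sum_{j=1}^J\|S_{N_j}\|,$$
and (2.3) follows by Fatou's lemma. An efficient rule that does not depend on $n$ satisfies the hypothesis with $s_j=j/J$ for every $J$. Thus $\liminf B_n/\sqrt n\ge\kappa\sqrt J$ for every $J$. $\Box$

**Proof of Proposition 1.** In the natural coordinates, the normal limit of $W_n/\sqrt n$ is $(Z(t))$ in case (i) and $(Z(i;j))$ in case (ii). Part (i) follows at once from (2.4).

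For (ii), any array $(c_t)$ with margins $x$ satisfies $\sum_t|c_t|\ge\sum_j|x(i;j)|$ for each $i$. Conversely, in the notation of (3.2), $P_i^\pm\ge0$ and $\sum_jP_i^\pm(j)=a_\pm$ for every $i$. So the two products in (3.2) are nonnegative arrays with margins $P_i^\pm$ and totals $a_\pm$. Their difference has margins $P_i^+-P_i^-=x(i;\cdot)$, and
$$\sum_t|c_t(x)|\le a_++a_-=\max_i(2a_i-s)=\max_i\sum_j|x(i;j)| .$$
Now (2.4) gives (ii).

For (iii), the support of $(X_1,\dots,X_I)$ is a product set. Hence $|v^T\phi|\le1$ almost surely if and only if $v_k=0$ for each unbounded $X_k$ and
$$\Big|v_0+\sum_k\nu_kv_k\Big|+\sum_kh_k|v_k|\le1,$$
where the sums run over the bounded covariates. For such $v$,
$$v^Tx=\Big(v_0+\sum_k\nu_kv_k\Big)x_0+\sum_kh_kv_k\,\frac{x_k-\nu_kx_0}{h_k}.$$
The duality of the $\ell_1$ and $\ell_\infty$ norms gives the formula. $\Box$

## S2. Deriving the properties of the procedure for discrete covariates

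**Proof of Proposition 2.** By (2.4), the unit ball of $\|\cdot\|$ is the polytope $\mathrm{conv}\{\pm\phi(t)\}$, which has $0$ in its interior. Triangulate its boundary without adding vertices. For each vertex, fix one representation $\sigma\phi(t)$ with $\sigma=\pm1$.

Every $x$ lies in the cone over a simplex of the triangulation. It is a unique nonnegative combination of the vertices of that simplex, and the coefficients sum to $\|x\|$. Give all other vertices the coefficient $0$. Each coefficient is then continuous in $x$ and linear on each of finitely many cones, so it is Lipschitz. Let $c_t(x)$ be the sum of the signed coefficients of the vertices represented by $t$. Then $\sum_tc_t(x)\phi(t)=x$ and $\sum_t|c_t(x)|\le\|x\|$. Equality holds by (2.4), which proves (3.1).

For (3.2), the first two properties in (3.1) were shown in the proof of Proposition 1. The function $a\prod_i(P_i/a)$ is continuous on the convex cone $\{0\le P_i\le a\}$ and has bounded partial derivatives for $a>0$. Its arguments in (3.2) are Lipschitz in $x$. This gives the third property. $\Box$

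**Proof of Theorem 2.** Define switches and $R_m$ as in Section S1, now using the variables in Step 3 of the procedure. The probability $p_m$ is a conditional expectation of $q_m$. By Jensen's inequality and (3.1),
$$B_n\le\sum_m\mathsf E|2q_m-1|=2\mathsf ER_n,\qquad S_n=\sum_tQ_n(t)\phi(t).$$
In particular, $\|S_n\|\le\sum_t|Q_n(t)|$.

We first prove (ii). Let $N$ be the largest $k\in\{1,\dots,n\}$ such that
$$L|W_n-W_{n-k}|>b+\eta k,$$
with $N=0$ if there is none. The features are bounded, so Hoeffding's inequality in each coordinate gives
$$\mathsf EN\le\sum_{k\ge1}2dk\exp\{-c(b+\eta k)^2/k\}\le Ce^{-cb}.$$
Consider
$$G_m=\sum_t|c_t(W_n)-A_m(t)|+2R_m .$$
Then $G_0=\|W_n\|$ and $G_n\ge\|S_n\|+2R_n$. The sequence $G_m$ changes only at a switch, and then it increases by at most $4$.

Suppose that step $m\le n-N$ is a switch, in stratum $t$. Since $n-m+1>N$,
$$|c_t(W_n)-c_t(W_{m-1})|\le b+\eta(n-m+1)=b_{m-1}-2 .$$
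If $Q_{m-1}(t)>b_{m-1}$, it follows that $c_t(W_n)-A_{m-1}(t)>2$, while $A_m(t)=A_{m-1}(t)+2$. So the first term of $G_m$ falls by $2$ and the second rises by $2$. The case $Q_{m-1}(t)<-b_{m-1}$ is symmetric. Thus $G_{n-N}=G_0$, and
$$\|S_n\|+2R_n\le\|W_n\|+4N .$$
Taking expectations proves (ii).

Next we prove (i). Fix $t$, and let $J_m=\mathbb I\{\mathbf X_m=t,\ 1-\rho<U_m\le1/2\}$. These variables are i.i.d., and $2\mathsf EJ_m=(2\rho-1)p(t)=\eta+2\alpha$ for some $\alpha>0$.

Let $\tau$ be the last $m\le n$ with $Q_m(t)\le b_m$. It exists because $Q_0(t)=0$. If $\tau=n$, then $Q_n(t)\le b+2$. Otherwise put $k=n-\tau$. The increment $A_m(t)-A_{m-1}(t)$ equals $2J_m$ for $m\ge\tau+2$, and it is at least $2J_m-4$ for $m=\tau+1$. Therefore
$$Q_n(t)\le b+6+\eta k+L|W_n-W_{n-k}|-2\sum_{m>n-k}J_m .$$
So $Q_n(t)>b+6+x$ implies that, for some $k\ge1$,
$$L|W_n-W_{n-k}|>\frac x2+\alpha k\quad\text{or}\quad2\sum_{m>n-k}(\mathsf EJ_m-J_m)>\frac x2+\alpha k .$$
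By Hoeffding's inequality, the probability of this is at most
$$C\sum_{k\ge1}\exp\{-c(x/2+\alpha k)^2/k\}\le Ce^{-cx}.$$
The same argument applies to $-Q_n(t)$, with the event $1/2<U_m\le\rho$ in the definition of $J_m$. A union bound over $t$ proves (i), after enlarging $C$.

Finally, until the first step with $q_m\ne1/2$, we have $|Q_{m-1}(t)|=|c_t(W_{m-1})|\le|W_{m-1}|$. If that step is among the first $n-k$, then $\max_{m\le n}|W_m|>\eta k$. Doob's inequality and $\mathsf E|W_n|^2=nd$ give (iii). $\Box$

**Proof of Corollary 2.** We use the following theorem of Bonis (2020). For i.i.d. centered vectors in $\mathbb R^d$ with identity covariance and finite fourth moment, the quadratic Wasserstein distance between the normalized sum and $N(0,I_d)$ is $O(n^{-1/2})$.

Apply it to $\xi_i\phi_i$. Since $\|\cdot\|$ is $1$-Lipschitz, $\mathsf E\|W_n\|=\kappa\sqrt n+O(1)$. For finitely many strata $\|\cdot\|$ is a norm, so Theorem 2(i) gives $\mathsf E|S_n|^2=O(1)$. The assertions now follow from (2.2) and Theorem 2(ii). $\Box$

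## S3. Deriving the properties of the procedure for general covariates

Write $\mathsf E_{\mathbf X}$ for expectation over a new patient, with $w$ fixed. Given the first stage, the second-stage increments are i.i.d. with mean $-\mathsf E_{\mathbf X}[u_w\phi]$ and second moment $d$. Hence
$$B_n\le n_2\,\mathsf E\,\mathsf E_{\mathbf X}|u_w|+n_3,\qquad|S_{n-n_3}|\le\big|w-n_2\mathsf E_{\mathbf X}[u_w\phi]\big|+O_P(\sqrt{n_2d}).\tag{S3.1}$$
The third stage is handled by a last-exit argument of the kind used by Pemantle and Rosenthal (1999).

**Lemma S1.** *Let $\lambda=r\inf_{|v|=1}\mathsf E|v^T\phi|$. There is an absolute constant $C$ such that, for all $x\ge1$,*
$$\mathsf P(|S_n|>3xd)\le\mathsf P(|S_{n-n_3}|>\lambda n_3/2)+\frac C{\lambda x}.$$

**Proof.** By compactness of the sphere and $\mathsf E\phi\phi^T=I_d$, we have $0<\lambda\le1$. Put $a=xd$.

For $m$ in the third stage, let $\zeta_m=e_m\phi_m^TS_{m-1}/|S_{m-1}|$, with $\zeta_m=0$ if $S_{m-1}=0$. Let $\Delta_m$ be $\zeta_m$ minus its conditional mean given the first $m-1$ patients. Then $\mathsf E\Delta_m^2\le1$, and the conditional mean is at most $-\lambda$ when $S_{m-1}\ne0$. From $\sqrt{s^2+y}\le s+y/(2s)$ we obtain
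$$|S_m|\le|S_{m-1}|+\Delta_m-\lambda+\frac{|\phi_m|^2}{2a}\quad\text{whenever }|S_{m-1}|>a.\tag{S3.2}$$

Let $E$ be the event that, for all $1\le k\le n_3$,
$$\sum_{m>n-k}|\phi_m|^2\le\frac{\lambda ak}2\qquad\text{and}\qquad\sum_{m>n-k}\Delta_m\le a+\frac{\lambda k}4 .$$
By the maximal inequality for averages of nonnegative i.i.d. variables, the first requirement fails with probability at most $2d/(\lambda a)$. For the second, group the values of $k$ into blocks $[2^j,2^{j+1})$. Each backward sum is a difference of two forward partial sums over the last $2^{j+1}\wedge n_3$ steps. Doob's inequality therefore bounds the failure probability by
$$\sum_{j\ge0}\frac{4\cdot2^{j+1}}{(a+\lambda2^j/4)^2}\le\frac C{\lambda a}.$$
Thus $\mathsf P(E^c)\le C/(\lambda x)$.

Suppose that $E$ occurs and $|S_{n-n_3}|\le\lambda n_3/2$. Let $k\in\{0,\dots,n_3\}$ be the largest integer such that $|S_m|>a$ for all $n-k\le m<n$. Summing (S3.2) gives
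$$|S_n|\le|S_{n-k}|+a-\lambda k/2 .$$
If $k=n_3$, then $|S_n|\le a$. Otherwise $|S_{n-k-1}|\le a$ and
$$|\phi_{n-k}|\le\sqrt{\lambda a(k+1)/2}\le a/2+\lambda(k+1)/4 .$$
Hence $|S_n|\le5a/2+\lambda/4\le3a$. $\Box$

**Proof of Theorem 3.** The set $\{\mathsf E[g(\mathbf X)\phi]:g\text{ bounded},\ \mathsf E|g|\le1\}$ is convex and symmetric, and its support function is $v\mapsto\operatorname{ess\,sup}|v^T\phi|$. By the bipolar theorem, its closure is $\{x:\|x\|\le1\}$. So, for each $z\in\mathbb R^d$ and $\delta>0$, there is a bounded $g$ with $\mathsf E|g|\le\|z\|+\delta$ and $|\mathsf E[g\phi]-z|\le\delta$.

Choose such functions on a finite $\delta$-net of the ball $|z|\le1/\delta$. For $z$ in the ball, let $g_z$ be the function attached to a nearest point of the net, with ties broken in a fixed order. Put $g_z=0$ outside the ball. These functions have a common bound $H_\delta<\infty$, and
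$$\mathsf E|g_z|\le\|z\|+2\delta\ \text{ for all }z,\qquad|\mathsf E[g_z\phi]-z|\le2\delta\ \text{ for }|z|\le1/\delta .$$

Let $\delta=\delta_n\to0$ so slowly that $\delta\ge n^{-1/8}$ and $H_\delta\le rn^{1/4}$ for large $n$. Take
$$n_2=\lceil n^{3/4}\rceil,\qquad n_3=\lceil\sqrt{\delta n}\rceil,\qquad u_w=\frac{\sqrt n}{n_2}\,g_{w/\sqrt n}.$$
Then $|u_w|\le r$. The vector $w/\sqrt n$ is bounded in $L_2$ and converges in distribution to $Z$. By (S3.1),
$$B_n\le\mathsf E\|w\|+2\delta\sqrt n+n_3=(\kappa+o(1))\sqrt n,$$
$$|S_{n-n_3}|=O_P(\delta\sqrt n+n^{3/8})=o_P(n_3).$$
Lemma S1 gives $S_n=O_P(1)$. The matching lower bound for $B_n$ follows from Theorem 1. $\Box$

## S4. Deriving the results for a diverging number of covariates

Put
$$\ell=\log(n/d),\qquad a_n=\frac{\sqrt{2\log d}}h\vee\sqrt{\frac d\ell},$$
so that $\kappa_n=\mathsf E[|Z_0|\vee a_n]\ge a_n\vee\sqrt{2/\pi}$. For large $n$ we have $\frac12\log n\le\ell\le\log n$. Also $a_n\le\sqrt d$, because $h\ge1$. In the bounded case, let $\nu$ be the midpoint of the range and let $K$ bound $|X_k|$.

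We first record some facts about $w=W_N$, where $N/n\to1$. Its coordinates are numbered $0,\dots,I$, and $w_0=O_P(\sqrt n)$. Given the signs, $w_1,\dots,w_I$ are i.i.d. with variance $N$ and sixth moment at most $Cn^3$. Chebyshev's inequality gives, for a suitable constant $C_1$,
$$|w|^2=nd(1+o_P(1)),\qquad\mathsf P\Big(\sum_{k\ge1}|w_k|^3\le C_1dn^{3/2}\Big)\to1.\tag{S4.1}$$

By the Berry–Esseen theorem and conditional independence, the distribution functions of $\max_{k\ge1}|w_k|/\sqrt N$ and $\max_{1\le k\le I}|Z_k|$ differ by at most $CI/\sqrt N\to0$. Proposition 1(iii) therefore gives, in the bounded case,
$$\|w\|=(1+o_P(1))\sqrt{2n\log d}\,/h.\tag{S4.2}$$

Finally, $w_0/\sqrt n$ converges to $Z_0$ in the $L_1$ Wasserstein distance, and $x\mapsto|x|\vee a_n$ is $1$-Lipschitz. Hence
$$\mathsf E[|w_0|\vee a_n\sqrt n]=(1+o(1))\kappa_n\sqrt n.\tag{S4.3}$$

**Proof of Theorem 4(i).** Use the coupling of Section S1, with $w=W_n$. It is enough to show that
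$$2R_n\ge(1-o_P(1))\,(|w_0|\vee a_n\sqrt n)-o_P(\sqrt n).\tag{S4.4}$$
Indeed, $R_n\ge0$ and $(|w_0|\vee a_n\sqrt n)/(\kappa_n\sqrt n)$ is bounded in $L_2$. So (S4.3) and (S4.4) imply $B_n=2\mathsf ER_n\ge(1-o(1))\kappa_n\sqrt n$.

By (S1.2) and efficiency, $2R_n\ge\|w\|-o_P(\sqrt n)$. Together with $\|w\|\ge|w_0|$ and (S4.2), this accounts for two of the three terms in the maximum. It remains to prove
$$2R_n\ge(1-o_P(1))\sqrt{nd/\ell}.\tag{S4.5}$$
In the bounded case, (S4.5) is not needed along subsequences on which $d/\ell$ is bounded, because $\log d\to\infty$. In that case we may therefore assume $d/\ell\to\infty$.

For patient $i$, define
$$\theta_{i,k}=\frac{w_k-\xi_iX_{i,k}}{\sqrt{nd}}\quad(1\le k\le I),\qquad\Gamma_i=\xi_i\sum_{k=1}^I\theta_{i,k}X_{i,k}.$$
The vector $\theta_i$ is independent of $(\xi_i,\mathbf X_i)$, and
$$\xi_i\,w^T\phi_i=\xi_iw_0+|\mathbf X_i|^2+\sqrt{nd}\,\Gamma_i.\tag{S4.6}$$
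We have $\max_i|\mathbf X_i|^2=O_P(d+\log n)$. This is obvious in the bounded case, and follows from $\mathsf E\exp(|\mathbf X|^2/4)=2^{I/2}$ in the normal case. So the first two terms in (S4.6) are $o_P(\sqrt{nd})$, uniformly in $i$.

Also, every $\theta_i$ is within Euclidean distance $o_P(d^{-1/2})$ of $(w_1,\dots,w_I)/\sqrt{nd}$, uniformly in $i$. Fix $\delta>0$. By (S4.1), with probability tending to one, all the events
$$E_i=\Big\{|\theta_i|^2\le1+\delta,\ \sum_k|\theta_{i,k}|^3\le2C_1d^{-1/2}\Big\},\qquad i\le n,$$
occur together.

For all real $s$, $\log\mathsf Ee^{sX_k}\le s^2/2+C_0|s|^3$. In the bounded case this holds because the third derivative of the left side is bounded. In the normal case it holds with $C_0=0$. In both cases $C_0\ell^{3/2}d^{-1/2}=o(\ell)$, so
$$\mathsf E\big[\mathbb I_{E_i}e^{\sqrt\ell\,\Gamma_i}\big]\le\exp\{(1+\delta+o(1))\ell/2\}.$$
Let $\tau=(1+\delta)\sqrt\ell$. Using $y^+\le e^{\sqrt\ell\,y}$, we find
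$$\mathsf E\big[\mathbb I_{E_i}(\Gamma_i-\tau)^+\big]\le\exp\{-(1+\delta+o(1))\ell/2\}=o(\sqrt{d/n}).$$
It follows that $\sum_i(\Gamma_i-\tau)^+=o_P(\sqrt{nd})$.

Now take the inner product of the second identity in (S1.1) with $w$. By (S4.1) and efficiency, the left side is $nd(1+o_P(1))$. By (S4.6), whichever patients are switched, the right side is at most
$$2R_n\sqrt{nd}\,(\tau+o_P(1))+2\sqrt{nd}\sum_i(\Gamma_i-\tau)^+ .$$
Hence $2R_n\ge(1-o_P(1))\sqrt{nd}/\tau$. Since $\delta$ is arbitrary, (S4.5) follows. $\Box$

**Proof of Theorem 4(ii).** Take $n_2=\lfloor n/\ell^4\rfloor$ and $n_3=\lceil\sqrt{nd}/\ell\rceil$. Then
$$n_1/n\to1,\qquad\sqrt{n_2d}=o(n_3),\qquad n_3=o(\kappa_n\sqrt n).\tag{S4.7}$$
Fix $0<\delta<1$. For the first-stage imbalance $w$, put
$$\beta=(1+\delta)(|w_0|\vee a_n\sqrt n),\qquad y=w/\beta,\qquad\alpha_\pm=(1\pm y_0)/2\in[0,1].$$
By (S4.1) and (S4.2), there is an event $E$, determined by $w$ and with $\mathsf P(E)\to1$, on which
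$$\beta\le2\sqrt{nd},\qquad|y|^2\le\frac{(1+o(1))\ell}{(1+\delta)^2},\tag{S4.8}$$
and on which, in the bounded case,
$$\|y\|\le\frac1{1+\delta/2},\qquad\sum_{k\ge1}|y_k|^3\le\frac{C_1d}{a_n^3}\le\frac{C_1\ell}{a_n}=o(\ell).\tag{S4.9}$$
The $o(\cdot)$ terms here are deterministic. Off $E$, set $u_w=0$. On $E$, we build $u_w$ from two tilted covariate distributions.

For each $k\ge1$, define probability densities $f_k^\pm$ with respect to the law of $X_k$, with means $\mu_k^\pm$, as follows.

- In the normal case, take $f_k^\pm(x)=\exp(\pm y_kx-y_k^2/2)$, so that $\mu_k^\pm=\pm y_k$.
- In the bounded case with $|y_k|\le1/(2K)$, take $f_k^\pm(x)=1\pm y_kx$, so that again $\mu_k^\pm=\pm y_k$.
- In the bounded case with $|y_k|>1/(2K)$, put $\mu_k^\pm=\nu\pm(y_k-\nu y_0)$. By (S4.9), $|\mu_k^\pm-\nu|\le h'$, where $h'=h/(1+\delta/2)<h$. Mix the conditional laws of $X_k$ given $X_k\ge\nu+h'$ and given $X_k\le\nu-h'$ to obtain these means. The resulting densities are bounded by a constant $C_\delta$.

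In all three cases,
$$\alpha_+\mu_k^+-\alpha_-\mu_k^-=y_k,\qquad\mathsf E_{\mathbf X}(f_k^\pm)^{1+\delta}\le\exp\Big\{\frac{\delta(1+\delta)}2y_k^2+C_\delta'|y_k|^3\Big\}.$$
The inequality is an equality with $C_\delta'=0$ in the first case. It follows from Taylor's formula in the second case, and from the bound on the density in the third.

Let $f^\pm(\mathbf X)=\prod_kf_k^\pm(X_k)$. Since $\alpha_+-\alpha_-=y_0$, independence and (S4.8)–(S4.9) give
$$\mathsf E_{\mathbf X}[(\alpha_+f^+-\alpha_-f^-)\phi]=y,\qquad1\le\mathsf E_{\mathbf X}(f^\pm)^{1+\delta}\le\exp\Big\{\frac{\delta\ell}{2(1+\delta)}+o(\ell)\Big\}.\tag{S4.10}$$
Put $H=rn_2/\beta$. By (S4.8), $\log H\ge\ell/2-o(\ell)$. Define
$$u_w=\frac\beta{n_2}\big(\alpha_+f^+\mathbb I\{f^+\le H\}-\alpha_-f^-\mathbb I\{f^-\le H\}\big).$$
Then $|u_w|\le r$ and $n_2\mathsf E_{\mathbf X}|u_w|\le\beta$. By (S3.1), (S4.3) and (S4.7),
$$B_n\le\mathsf E\beta+n_3=(1+\delta+o(1))\kappa_n\sqrt n.\tag{S4.11}$$

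Next we bound the effect of the truncation. The variables $v^T\phi$ are sub-Gaussian, uniformly in $d$ and $|v|=1$, so each of their moments is uniformly bounded. Choose $s$ with $\delta/(1+\delta)<s<\delta$. For $f=f^\pm$, Hölder's inequality with exponent $(1+\delta)/(1+s)$ and (S4.10) give, for large $n$,
$$\mathsf E_{\mathbf X}\big[|v^T\phi|\,f\,\mathbb I\{f>H\}\big]\le H^{-s}\,\mathsf E_{\mathbf X}\big[|v^T\phi|f^{1+s}\big]\le C_\delta''H^{-s}\,\mathsf E_{\mathbf X}f^{1+\delta}\le e^{-c_\delta\ell},$$
where $c_\delta>0$. Taking the supremum over $v$, we obtain on $E$
$$\big|w-n_2\mathsf E_{\mathbf X}[u_w\phi]\big|\le\beta e^{-c_\delta\ell}=o(n_3).$$

The constant $\lambda$ of Lemma S1 is bounded away from $0$, because $\mathsf E|v^T\phi|\ge\{\mathsf E(v^T\phi)^4\}^{-1/2}$ for $|v|=1$. So (S3.1) and (S4.7) yield
$$\mathsf P(|S_{n-n_3}|>\lambda n_3/2)\to0.\tag{S4.12}$$

Relations (S4.11) and (S4.12) hold for every fixed $\delta$. Letting $\delta=\delta_n\to0$ slowly enough, we retain (S4.12) and obtain $B_n\le(1+o(1))\kappa_n\sqrt n$. Lemma S1 now gives $|S_n|=O_P(d)$, so $V_n=O_P(d^2/n)=o_P(1)$. The procedure is therefore efficient, and part (i) supplies the matching lower bound. $\Box$
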